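\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{A Rigidity Threshold for the Spectrum of\\ Stochastic Airy Type Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues of $-d^2/dt^2+p(t)+cX'(t)$ on the half-line, where $X$ is a fractional Brownian motion of Hurst parameter $h$ and $p$ is nondecreasing and of regular polynomial growth. For white noise ($h=1/2$), we prove that the spectrum is number rigid if and only if $\int_1^\infty p(t)t^{-2}dt=\infty$. When the integral diverges, the eigenvalues outside a bounded set determine the number of those inside and nothing more. When it converges, the conditional law of those inside is equivalent to that of a Poisson process. The same dichotomy, with the integral $\int_1^\infty p(t)t^{-1-2h}dt$, holds for $h>1/2$, provided that $p$ grows at least like $t^\alpha$ for some $\alpha>2/(1+2h)$. For $p(t)=t$ and $0<h<1$, the spectrum is number rigid if and only if $h\le1/2$.
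\end{abstract}

\section{Introduction.}

In \cite{RRV}, Ram\'irez, Rider and Vir\'ag identified the scaling limit of the largest eigenvalues of the Gaussian $\beta$-ensemble. Up to a change of sign this limit, the Airy$_\beta$ point process, is the spectrum of the stochastic Airy operator. Minami \cite{M} placed this operator in the family
\begin{equation}
H=-\frac{d^2}{dt^2}+p(t)+cX'(t)\ ,\quad t\ge0,
\label{H}
\end{equation}
with the Dirichlet condition at $t=0$. Here $c>0$, and $X$ is a fractional Brownian motion of Hurst parameter $h\in(0,1)$, that is, a continuous centered Gaussian process with $X(0)=0$ and $\E(X(t)-X(u))^2=|t-u|^{2h}$. The stochastic Airy operator is the case $p(t)=t$, $h=1/2$, $c=2/\sqrt\beta$. Minami showed that if $p\ge0$ is continuous and grows at least like some positive power of $t$, then $H$ is almost surely self-adjoint with discrete spectrum $\Lambda=\{\lambda_1<\lambda_2<\cdots\}$. Every such $p$ and $h$ thus gives a point process, and one may ask which of them share the long range order of the Airy$_\beta$ process.

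Following Ghosh and Peres \cite{GP}, we call $\Lambda$ {\em number rigid} if, for every bounded Borel set $D$, the number $\#(\Lambda\cap D)$ is almost surely a measurable function of $\Lambda\setminus D$. The Airy$_\beta$ process is number rigid. This was proved by Bufetov \cite{Bu} for $\beta=2$, and by Gaudreau Lamarre, Ghosal, Li and Liao \cite{GGLL} for all $\beta$. For operators such as (\ref{H}) with $h\ge1/2$, Gaudreau Lamarre, Ghosal and Liao \cite{GGL} proved rigidity when $p$ grows fast enough (faster than $t^2$ for white noise), and raised the question of the optimal growth condition. See \cite{Dj,DG} for recent work on spectral rigidity and on the related variance estimates. A transition from rigidity to tolerance is known for Gaussian perturbations of lattices \cite{PS}, but to our knowledge no operator of the form (\ref{H}) has been shown to have a non-rigid spectrum.

It turns out that the stochastic Airy operator lies on the border of rigidity, with respect to both the exponent of the potential and the Hurst parameter.

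\begin{thm}
\begin{description}
\item[(i)] Let $h=1/2$ and $p(t)=t^\alpha$, $\alpha>0$. Then $\Lambda$ is number rigid if and only if $\alpha\ge1$.
\item[(ii)] Let $p(t)=t$ and $0<h<1$. Then $\Lambda$ is number rigid if and only if $h\le1/2$.
\end{description}
\end{thm}

We shall deduce this from an integral test, which also describes the conditional laws. We use the following two conditions.
\begin{description}
\item[(P)] $p\ge0$ is continuous and nondecreasing on $[0,\infty)$. For large $t$ it is positive and $C^\infty$, and for some constants $\alpha_0,C>0$ it satisfies $tp'(t)\ge\alpha_0p(t)$ and $|p^{(l)}(t)|\le Ct^{-l}p(t)$, $l=1,2,3$.
\item[(G)] Either $h=1/2$, or $h>1/2$ and $\liminf_{t\to\infty}p(t)/t^\alpha>0$ for some $\alpha>2/(1+2h)$.
\end{description}
Two measures are called equivalent, written $\sim$, if they have the same null sets.

\begin{thm}
Assume {\rm (P)} and {\rm (G)}. Then $\Lambda$ is number rigid if and only if
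\begin{equation}
\int_1^\infty\frac{p(t)}{t^{1+2h}}\,dt=\infty\ .
\label{test}
\end{equation}
More precisely, let $D$ be a bounded Borel set of positive Lebesgue measure.
\begin{description}
\item[(i)] If (\ref{test}) holds, then $N=\#(\Lambda\cap D)$ is determined by $\Lambda\setminus D$, and the conditional law of $\Lambda\cap D$ given $\Lambda\setminus D$ is almost surely equivalent to the law of $N$ independent uniform points in $D$.
\item[(ii)] If (\ref{test}) fails, then this conditional law is almost surely equivalent to the law of the Poisson process of unit intensity on $D$.
\end{description}
\end{thm}

In case (ii), any number of points may occur in $D$, and $\Lambda$ is insertion and deletion tolerant in the terminology of \cite{HS}. For example, with white noise and $p(t)=t/(\log t)^a$ for large $t$, we are in case (i) for $a\le1$ and in case (ii) for $a>1$.

Behind Theorem 2 is a fact which holds on both sides of the threshold: up to equivalence of laws, removing eigenvalues amounts to a deterministic change of the potential. Fix $\kappa\in C^\infty(\R)$ which is constant on $(-\infty,1]$ and equals $\sqrt p$ for large $t$.

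\begin{thm}
Assume {\rm (P)} and {\rm (G)}. Let $n\ge1$, and let $\mu_1<\mu_2<\cdots$ be the eigenvalues of $H+4n\kappa'(t)$. Then the law of $(\lambda_1,\lambda_2,\ldots)$ is equivalent to the measure
$$S\mapsto\E\int_{x_1<\cdots<x_n<\mu_1}1_S(x_1,\ldots,x_n,\mu_1,\mu_2,\ldots)\,dx_1\cdots dx_n\ .$$
\end{thm}

When (\ref{test}) fails, $\kappa'$ is a Cameron-Martin shift of the noise, so that the removal cannot be detected. The opposite direction is supplied by the following proposition, which does not need (G).

\begin{prop}
Let $0<h<1$, and assume {\rm (P)} and (\ref{test}). If $h\le1/4$, assume also that $\liminf_{t\to\infty}p(t)/t^\alpha>0$ for some $\alpha>2/(3+4h)$. Then $\Lambda$ is number rigid.
\end{prop}

Theorem 1 follows from Theorem 2 when $h\ge1/2$, and from Proposition 1 when $h<1/2$.

In \S2, which is deterministic, we use the classical commutation (Darboux) method \cite{De} to add one eigenvalue without moving the others. This changes the noise by a nonlinear transformation which is far from a Cameron-Martin shift. In \S3 we show that the new noise nevertheless has a law equivalent to the original one. This is the main step. For white noise it is a non-stationary relative of the Brownian Burke theorem \cite{OY}, and the time reversal computation is the one behind Crooks' fluctuation relation \cite{Cr}. The Riccati map was used as a change of variables for white noise by Cambronero and McKean \cite{CM}. Theorems 3 and 2 are proved in \S4. Proposition 1 is proved in \S5, by the variance method of \cite{GP} and the Feynman-Kac approach of \cite{GGL}. The ranges of parameters which remain open are listed in \S6.

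\section{Commutation and the Riccati equation.}

In \S\S2--4 we assume (P) and (G), and we put
$$p_j=p+2j\kappa'\qquad(j=0,1,2,\ldots)\ .$$
We fix $\gamma<h$ so close to $h$ that $\gamma>\max(1/4,h-1/2)$ and, when $h>1/2$,
\begin{equation}
\alpha(4\gamma-2h+1)>2\ ,
\label{gamma}
\end{equation}
with $\alpha$ as in (G). Let $\cX$ be the set of continuous paths $X$ with $X(0)=0$ such that
\begin{gather}
\sup_{0\le u\le1}|X(t+u)-X(t)|=O(\sqrt{\log t})\quad(t\to\infty)\ ,\label{log}\\
|X(t+u)-X(t)|\le Cu^\gamma\quad\mbox{for }t\ge0,\ 0\le u\le(1+p(t))^{-1/2}\ ,\label{hol}
\end{gather}
with $C$ depending on the path. The fractional Brownian motion belongs to $\cX$ almost surely. For (\ref{log}), see the proof of Lemma 1 in \cite{M}. For (\ref{hol}), take $\gamma<\gamma'<h$. The $\gamma'$-H\"older seminorms of $X$ on $[n,n+2]$ are identically distributed and have all moments, so they are $O(n^\varepsilon)$ for each $\varepsilon>0$. This factor is absorbed by $u^{\gamma'-\gamma}$, since $p$ grows at least like $t^{\alpha_0}$.

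For $q=p_j$ and $X\in\cX$, the expression $-u''+(q+cX')u$ is defined, as in \cite{M}, for those $u$ for which $u$ and $u'-cXu$ are locally absolutely continuous. Let $H^w(q,X)$ be the maximal operator in $L^2(0,\infty)$ given by this expression and the condition $u'(0)=wu(0)$, where $w=\infty$ means $u(0)=0$. By \cite[Theorem 2, Remarks 1 and 2]{M}, all these operators are self-adjoint and bounded from below, with simple discrete spectrum, and the classical theories of Sturm and Weyl apply to them. We write $\Lambda^w(q,X)$ for the spectrum and $\lambda_1^w(q,X)$ for its minimum. We need two standard facts about solutions at the energy $\lambda$.
\begin{description}
\item[(S1)] If $w\in\R$ and $\lambda<\lambda_1^w$, then the solution with $\psi(0)=1$, $\psi'(0)=w$ has no zeros and is not in $L^2$.
\item[(S2)] If $\lambda<\lambda_1^\infty$, then the non-trivial $L^2$ solution $\psi$ has no zeros on $[0,\infty)$. The Weyl function $M(\lambda)=\psi'(0)/\psi(0)$ is an increasing diffeomorphism of $(-\infty,\lambda_1^\infty)$ onto $\R$, with inverse $w\mapsto\lambda_1^w$.
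\end{description}

Until the end of \S3 we fix $j\ge0$ and $\lambda\in\R$, and we write $q_-=p_j$, $q_+=p_{j+1}$. Choose an even function $k\in C^\infty(\R)$, nondecreasing on $[0,\infty)$, such that
$$k=\sqrt{\tfrac12(q_++q_-)-\lambda}\quad\mbox{for large }t,\qquad k\ge k_0\ \mbox{ and }\ |k'|\le k\quad\mbox{everywhere.}$$
By making $k$ constant on a long initial interval, we may take $k_0$ as large as we please. By (P), $k$ is comparable to $\sqrt{1+p}$, $k(2t)\le Ck(t)$, and $|k^{(l)}|\le C(1+|t|)^{-l}k$ for $l=1,2$. Put
$$e_\pm=k^2\pm k'+\lambda-q_\pm\ .$$
For large $t$ we have $e_\pm=\pm(k-\kappa)'$ and $k-\kappa=((2j+1)\kappa'-\lambda)/(k+\kappa)$. Hence
\begin{equation}
e_\pm(t)=O(t^{-1})\ ,\qquad e_\pm'(t)=O(t^{-2})\ .
\label{e}
\end{equation}

By a {\em drift} we mean a function $b(t,y)=2k(t)y+r(t,y)$, where $r$ and $\partial_yr$ are continuous, and bounded on $[0,\infty)\times[-L,L]$ for each $L$. For each sign we consider the equation
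\begin{equation}
\pm y'(t)+b(t,y(t))=cX'(t)\ ,
\tag{$\pm,b$}
\end{equation}
understood in integrated form. Let $\cY$ be the set of functions $y$ on $[0,\infty)$ such that, for some $C$,
$$|y(t)|\le Ck(t)^{-\gamma}\ ,\qquad|y(t+u)-y(t)|\le Cu^\gamma\qquad(t,u\ge0)\ .$$

\begin{lemma}
Let $X\in\cX$ and let $b$ be a drift.
\begin{description}
\item[(i)] Each of the equations $(\pm,b)$ has, on some half-line $[t_0,\infty)$, a solution $y=O(k^{-\gamma})$.
\item[(ii)] Every solution on a closed half-line with $y=O(k^{-\gamma})$ is uniformly $\gamma$-H\"older continuous.
\item[(iii)] Two solutions of $(-,b)$ which are bounded near $+\infty$ coincide.
\end{description}
\end{lemma}

{\bf Proof.} Let $J_+(t)=[t_0,t]$, $J_-(t)=[t,\infty)$ and $G(t,u)=\exp(-2|\int_u^tk|)$. We solve
\begin{equation}
y(t)=c\int_{J_\pm(t)}G(t,u)\,dX(u)-\int_{J_\pm(t)}G(t,u)\,r(u,y(u))\,du\ .
\label{fix}
\end{equation}
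Starting from $t$, divide $J_\pm(t)$ into intervals on which $\int k=1$, the last one possibly shorter. On each of them $k$ varies by a factor of at most $e^{1/k_0}$, and by (\ref{hol}) the oscillation of $X$ is at most $Ck^{-\gamma}$. Integrating by parts on each interval and summing a geometric series, we get
$$\Bigl|\int_{J_\pm(t)}G(t,u)\,dX(u)\Bigr|\le Ck(t)^{-\gamma}\ ,\qquad\int_{J_\pm(t)}G(t,u)\,du\le Ck(t)^{-1}\ ,$$
with $C$ independent of $t_0$. For large $t_0$ the right hand side of (\ref{fix}) is therefore a contraction of the unit ball of $C_b[t_0,\infty)$, and (i) follows. For (ii), use the equation and (\ref{hol}) when $u\le1/k(t)$, and the bound on $y$ when $u\ge1/k(t)$. In (iii), the difference $d$ of the two solutions satisfies $d'=(2k+O(1))d$, so it is unbounded unless it vanishes. \eop

The drifts which concern us are
$$b_\pm(t,y)=2k(t)y+y^2+e_\pm(t)\ .$$
With $z=k+y$, the equation $(\pm,b_\pm)$ is the Riccati equation
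\begin{equation}
\pm z'+z^2+\lambda=q_\pm+cX'\ .
\label{ric}
\end{equation}
It says that $\psi=\exp(\pm\int_0^tz)$ solves $-\psi''+(q_\pm+cX')\psi=\lambda\psi$. Conversely, each $y\in\cY$ determines two paths $X_\pm=X_\pm(y)$, starting at $0$, such that $y$ solves $(\pm,b_\pm)$ with $X=X_\pm$.

\begin{lemma}
Let $y\in\cY$ and $w=k(0)+y(0)$. If $X_+,X_-\in\cX$, then
\begin{align}
\Lambda^\infty(q_-,X_-)&=\Lambda^w(q_+,X_+)\ ,\label{iso1}\\
\Lambda^{-w}(q_-,X_-)&=\{\lambda\}\cup\Lambda^\infty(q_+,X_+)\ .\label{iso2}
\end{align}
\end{lemma}

{\bf Proof.} Let $A$ be the maximal operator $u\mapsto u'-zu$ in $L^2(0,\infty)$, and let $A_0$ be its restriction by $u(0)=0$. Cut-offs show that compactly supported functions form a core for these operators. So $A_0^*$ is the maximal operator $v\mapsto-v'-zv$, and $A^*$ is its restriction by $v(0)=0$. We claim that
\begin{equation}
\begin{aligned}
A^*A+\lambda&=H^w(q_+,X_+)\ ,&\qquad AA^*+\lambda&=H^\infty(q_-,X_-)\ ,\\
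A_0^*A_0+\lambda&=H^\infty(q_+,X_+)\ ,&A_0A_0^*+\lambda&=H^{-w}(q_-,X_-)\ .
\end{aligned}
\label{fact}
\end{equation}
Indeed, by (\ref{ric}) the function $\pm z-cX_\pm$ is $C^1$. Hence, for $u$ locally absolutely continuous, $u'\mp zu$ is locally absolutely continuous exactly when $u'-cX_\pm u$ is. Using (\ref{ric}) again, we see that each operator on the left of an equality in (\ref{fact}) is contained in the one on the right. Both are self-adjoint, so they are equal. Note that each equality uses only that the path appearing in it belongs to $\cX$.

For a closed densely defined operator $B$, the non-zero spectra of $B^*B$ and $BB^*$ coincide \cite{De}. Since $z\to\infty$, the kernels of $A$, $A^*$ and $A_0$ are trivial, while that of $A_0^*$ is spanned by $\exp(-\int_0^tz)$. This gives (\ref{iso1}) and (\ref{iso2}). \eop

\begin{lemma}
Let $X\in\cX$ and $w\in\R$.
\begin{description}
\item[(i)] The equation $(+,b_+)$ has a solution $y\in\cY$ with $k(0)+y(0)=w$ if and only if $\lambda<\lambda_1^w(q_+,X)$.
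\item[(ii)] The equation $(-,b_-)$ has a solution $y\in\cY$ if and only if $\lambda<\lambda_1^\infty(q_-,X)$. In that case $k(0)+y(0)=-M(\lambda)$, where $M$ is the Weyl function for $(q_-,X)$.
\end{description}
\end{lemma}

{\bf Proof.} The conditions are necessary by the first line of (\ref{fact}), since $A$ and $A^*$ are injective.

Let $\lambda<\lambda_1^w(q_+,X)$, and let $\psi$ be as in (S1). Lemma 1 gives a solution $\varphi=\exp\int_{t_0}^t(k+O(k^{-\gamma}))$ near $+\infty$. The second solution $\varphi\int_t^\infty\varphi^{-2}$ is square integrable, so $\psi=C_1\varphi\,(1+C_2\int_t^\infty\varphi^{-2})$ with $C_1\ne0$. Thus $\psi'/\psi=\varphi'/\varphi+O(\varphi^{-2})$, and $y=\psi'/\psi-k$ belongs to $\cY$ by Lemma 1 (ii).

Let $\lambda<\lambda_1^\infty(q_-,X)$, and let $\psi$ be as in (S2). Lemma 1 gives a solution $\exp(-\int_{t_0}^t(k+O(k^{-\gamma})))$ near $+\infty$. Being square integrable, it is a multiple of $\psi$. Thus $y=-\psi'/\psi-k$ belongs to $\cY$. \eop

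\section{Equivalence of the forward and backward Riccati measures.}

From now on $X$ is the fractional Brownian motion, which we extend to $t\in\R$ when convenient. For a drift $b$ and a Borel set $S\subset\cY$, put
\begin{align*}
\sM_b^+(S)&=(\Leb\otimes\PP)\{(y_0,X);\ (+,b)\mbox{ has a solution }y\in S\mbox{ with }y(0)=y_0\}\ ,\\
\sM_b^-(S)&=\PP\{X;\ (-,b)\mbox{ has a solution }y\in S\}\ .
\end{align*}
The solutions in question are unique, so these are measures on $\cY$. The aim of this section is the following result.

\begin{prop}
$\sM^+_{b_+}\sim\sM^-_{b_-}$.
\end{prop}

Put $\sigma=h-1/2\in[0,1/2)$. Let $\cH$ be the homogeneous Sobolev space $\dot H^\sigma(\R)$, that is, the completion of $C_c^\infty(\R)$ in the norm $\|g\|^2=\int|\hat g(\xi)|^2|\xi|^{2\sigma}d\xi$. For $\sigma=0$ this is $L^2$, and for $\sigma>0$
\begin{equation}
\langle f,g\rangle=c_\sigma\iint\frac{(f(t)-f(u))(g(t)-g(u))}{|t-u|^{1+2\sigma}}\,dt\,du\ .
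\label{gag}
\end{equation}
Functions on $[0,\infty)$ are extended by zero. Since $\sigma<1/2$, the indicator of a half-line is a bounded multiplier of $\cH$, by the fractional Hardy inequality. Hence so is every compactly supported function of bounded variation, with norm at most a constant times its variation.

The Cameron-Martin space of $X$ consists of the functions $\int_0^tg$ with $g\in\cH$. More precisely, by \cite{MV} we may write $X(t)=C\int((t-u)_+^\sigma-(-u)_+^\sigma)dW(u)$ with a two-sided Brownian motion $W$, where $X=W$ if $\sigma=0$. Adding $\int_0^tg$ to $X$ corresponds to adding $\int_0^t\mathcal{D}g$ to $W$, where $\mathcal{D}:\cH\to L^2$ is a constant multiple of the left-sided fractional derivative of order $\sigma$. This operator is causal: $\mathcal{D}g$ on $(-\infty,t)$ depends only on $g$ on $(-\infty,t)$.

\begin{lemma}
Let $b$ and $\tilde b$ be drifts such that $t\mapsto(\tilde b-b)(t,y(t))$ belongs to $\cH$ for every $y\in\cY$. Then $\sM^+_b\sim\sM^+_{\tilde b}$ and $\sM^-_b\sim\sM^-_{\tilde b}$.
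\end{lemma}

{\bf Proof.} If $y$ solves $(\pm,b)$ with the path $X$, then it solves $(\pm,\tilde b)$ with the path $\tilde X=X+\int_0^tg$, where $g=c^{-1}(\tilde b-b)(\cdot,y(\cdot))$.

Take the plus sign and fix $y_0$. The solution $y$ is adapted to the increments of $W$ up to its explosion time $\zeta$. For $t<\zeta$, its restriction to $[0,t]$ extends to an element of $\cY$, so that $g1_{[0,t]}\in\cH$. By causality $v=\mathcal{D}g$ is then well defined before $\zeta$. We set $v=0$ afterwards. This process is progressively measurable, and $\int v^2<\infty$ on the event $\{y\in\cY\}$.

Stop $v$ when $\int_{-\infty}^tv^2$ reaches $n$. By Girsanov's theorem there is a probability measure equivalent to $\PP$ under which $\tilde X$ agrees, on $\{y\in\cY,\ \int v^2<n\}$, with a fractional Brownian motion. Letting $n\to\infty$, we get $\PP(y\in\cY,\ \tilde X\in E)=0$ for every null set $E$ of paths. Integration over $y_0$ gives $\sM_b^+\ll\sM^+_{\tilde b}$.

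For the minus sign, use the maximal solution which is bounded near $+\infty$. By Lemma 1 it exists, and its restriction to $[t,\infty)$ depends only on the increments of $X$ on $[t,\infty)$. Since $X(-t)$ is again a fractional Brownian motion, the same argument applies with time reversed. Finally, exchange $b$ and $\tilde b$. \eop

Suppose that a drift $b$ has $\partial_yr$ bounded and $\partial_yb\ge k$. Then solutions do not explode, and two solutions of $(+,b)$ approach each other at the rate $\exp(-\int_0^t k)$. By Lemma 1, for $X\in\cX$ every solution of $(+,b)$ belongs to $\cY$, and $(-,b)$ has exactly one solution in $\cY$. We shall replace $b_\pm$ by two such drifts $\tilde b_\pm$, for which $\sM^+_{\tilde b_+}$ and $\sM^-_{\tilde b_-}$ can be compared directly.

\subsection{Proof of Proposition 2 for white noise.}

Choose $\theta\in C_c^\infty(\R)$ with $\theta(x)=x^3/3$ for $|x|\le1$, and put
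$$U(t,y)=ky^2+k^{-3/4}\theta(k^{1/4}y)\ ,\qquad a=\frac{k'}{2k}\ ,\qquad\tilde b_\pm=\partial_yU\pm ay\ .$$
For large $k_0$ we have $\partial_y\tilde b_\pm\ge k$. Let $y\in\cY$. Since $\gamma>1/4$, for large $t$ we have $|k^{1/4}y|\le1$, and then
$$\tilde b_\pm-b_\pm=\pm ay-e_\pm=O(t^{-1})\ .$$
By Lemma 4, it suffices to show that $\sM^+_{\tilde b_+}\sim\sM^-_{\tilde b_-}$.

Let $\rho_t(y)=\sqrt{k(t)}\exp(-2U(t,y)/c^2)$. The mass of $\rho_t$ tends to a finite positive limit as $t\to\infty$. Let $\mathsf{F}_T$ be the law on $C[0,T]$ of the solution of $(+,\tilde b_+)$ with $y(0)$ distributed according to $\rho_0(y)dy$. Let $\mathsf{B}_T$ be that of the solution of $(-,\tilde b_-)$ with $y(T)$ distributed according to $\rho_T(y)dy$. In both cases the starting point is independent of $X$, and we do not normalize the measures.

Let $\mathsf{W}_T$ be the measure of Brownian motion with variance $c^2$ started from Lebesgue measure. It is invariant under time reversal, and the Stratonovich integral changes sign under time reversal. So Girsanov's formula, written in Stratonovich form, gives
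\begin{align*}
\log\frac{d\mathsf{F}_T}{d\mathsf{W}_T}&=\log\rho_0(y(0))-\frac1{c^2}\int_0^T\tilde b_+\circ dy+\int_0^T\Bigl(\frac12\partial_y\tilde b_+-\frac{\tilde b_+^2}{2c^2}\Bigr)dt\ ,\\
\log\frac{d\mathsf{B}_T}{d\mathsf{W}_T}&=\log\rho_T(y(T))+\frac1{c^2}\int_0^T\tilde b_-\circ dy+\int_0^T\Bigl(\frac12\partial_y\tilde b_--\frac{\tilde b_-^2}{2c^2}\Bigr)dt\ .
\end{align*}
We subtract, and use
$$\int_0^T\partial_yU\circ dy=U(T,y(T))-U(0,y(0))-\int_0^T\partial_tU\,dt\ ,\qquad\int_0^Ta\,dt=\frac12\log\frac{k(T)}{k(0)}\ .$$
All the boundary terms cancel, and with $x=k^{1/4}y$ we obtain
$$\log\frac{d\mathsf{F}_T}{d\mathsf{B}_T}=\frac2{c^2}\int_0^T(\partial_tU-ay\,\partial_yU)\,dt=-\frac1{2c^2}\int_0^T\frac{k'}{k^{7/4}}\bigl(3\theta(x)+x\theta'(x)\bigr)dt\ .$$
The right hand side is bounded uniformly in $T$ and in the path. Thus
\begin{equation}
C^{-1}\mathsf{B}_T\le\mathsf{F}_T\le C\,\mathsf{B}_T\ .
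\label{comp}
\end{equation}

The measures $\mathsf{F}_T$ are the restrictions of one measure $\mathsf{F}$ on $C[0,\infty)$, and $\mathsf{F}\sim\sM^+_{\tilde b_+}$ because $\rho_0>0$. On the other hand, let $y^T$ be the solution which defines $\mathsf{B}_T$, and let $y$ be the solution of $(-,\tilde b_-)$ in $\cY$ with the same $X$. Then
$$|y^T(t)-y(t)|\le|y^T(T)-y(T)|\exp\Bigl(-\int_t^Tk\Bigr)\ .$$
So on each bounded time interval $\mathsf{B}_T$ converges weakly to a fixed positive multiple of $\sM^-_{\tilde b_-}$. The inequalities (\ref{comp}) pass to the limit on each bounded interval, and then to $C[0,\infty)$ by the monotone class theorem. Hence $\mathsf{F}\sim\sM^-_{\tilde b_-}$. \eop

\subsection{Proof of Proposition 2 for $h>1/2$.}

Now there is no Markov property, but (G) allows us to remove the nonlinearity. Put
$$\tilde b_\pm=2ky\pm(k'/k)y\ .$$
Let $(\chi_n)_{n\ge0}$ be a smooth dyadic partition of unity on $\R$. With $T=2^n$, the function $\chi_n$ is supported in $T/2\le|t|\le2T$ for $n\ge1$, and in $|t|\le2$ for $n=0$.

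We first check the hypothesis of Lemma 4. The function $e_\pm$ has locally bounded variation, so it belongs to $\cH$ by (\ref{e}). Let $y\in\cY$, and let $g$ be $y^2$ or $(k'/k)y$. Then $\chi_0g\in\cH$, since $\gamma>\sigma$. For $n\ge1$ and $u\ge0$, the function $g_n=\chi_ng$ satisfies
$$|g_n(t+u)-g_n(t)|\le C\varepsilon_n\min(1,k(T)u)^\gamma\ ,$$
where $\varepsilon_n=k(T)^{-2\gamma}$ in the first case and $\varepsilon_n=T^{-1}k(T)^{-\gamma}$ in the second. By (\ref{gag}), $\|g_n\|^2\le C\varepsilon_n^2\,Tk(T)^{2\sigma}$. This is bounded by a negative power of $T$, by (\ref{gamma}) in the first case and by $\gamma>\sigma$ in the second. So $g\in\cH$, and it again suffices to show that $\sM^+_{\tilde b_+}\sim\sM^-_{\tilde b_-}$.

With $m=1/(2k)$ and $f=y/m$, the equation $(\pm,\tilde b_\pm)$ reads $f\pm mf'=cX'$. On the whole line it is solved by the continuous Gaussian processes
$$f_+(t)=2c\int_{-\infty}^tk(u)G(t,u)\,dX(u)\ ,\qquad f_-(t)=2c\int_t^\infty k(u)G(t,u)\,dX(u)\ .$$
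The estimate in the proof of Lemma 1 shows that $mf_-$ is bounded on $[0,\infty)$, so its law there is $\sM^-_{\tilde b_-}$. A Cameron-Martin shift with $g$ supported in $(-\infty,0)$ translates $f_+(0)$ by an arbitrary amount and leaves $X|_{[0,\infty)}$ fixed. So the law of $(f_+(0),X|_{[0,\infty)})$ is equivalent to $\Leb\otimes\PP$, and the law of $mf_+$ on $[0,\infty)$ is equivalent to $\sM^+_{\tilde b_+}$. The following lemma therefore completes the proof.

\begin{lemma}
If $k_0$ is large, then $f_+$ and $f_-$ have equivalent laws on $C(\R)$.
\end{lemma}

{\bf Proof.} By the Feldman-H\'ajek theorem (see \cite{Bo}), two centered Gaussian measures are equivalent if their Cameron-Martin spaces coincide, with equivalent norms, and the difference of the two inner products is a Hilbert-Schmidt form.

Up to a common constant, the Cameron-Martin norm of $f_\pm$ is $\|f\pm mf'\|$. The image of $C_c^\infty$ under $f\mapsto f\pm mf'$ is the kernel of the functional $\varphi\mapsto\int\varphi\,k\exp(\pm2\int_0^tk)\,dt$ on $C_c^\infty$. Translating a fixed $\varphi\ge0$ shows that this functional is unbounded in the norm of $\cH$, so its kernel is dense. Thus $C_c^\infty$ is dense in both Cameron-Martin spaces. On $C_c^\infty$ the two inner products are $\langle f,g\rangle_\cG\pm\Gamma_m(f,g)$, where
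$$\langle f,g\rangle_\cG=\langle f,g\rangle+\langle mf',mg'\rangle\ ,\qquad\Gamma_m(f,g)=\langle mf',g\rangle+\langle f,mg'\rangle\ .$$
Integration by parts in (\ref{gag}) gives
$$\Gamma_m(f,g)=c_\sigma\iint\frac{(f(t)-f(u))(g(t)-g(u))}{|t-u|^{1+2\sigma}}\Bigl\{(1+2\sigma)\frac{m(t)-m(u)}{t-u}-m'(t)-m'(u)\Bigr\}dt\,du\ .$$
Hence
\begin{equation}
|\Gamma_m(f,g)|\le4\sup|m'|\cdot\|f\|\,\|g\|\ ,
\label{Gam}
\end{equation}
and the same holds for any function in $C_c^\infty$ in place of $m$. As $|m'|\le1/k_0$, both norms are equivalent to that of $\cG$. So the two spaces coincide, and we denote them by $\cG$.

It remains to show that $\Gamma_m=\sum_n\Gamma_{\chi_nm}$ is Hilbert-Schmidt on $\cG$. Let $T=2^n$ and $N=Tk(T)$, so that $|(\chi_nm)'|\le C/N$. Take $\eta\in C_c^\infty(-4,4)$ with $\eta=1$ on $[-3,3]$, and let $\eta_n(t)=\eta(t/T)$. Since $\Gamma_{\chi_nm}$ vanishes on pairs of functions which both vanish near the support of $\chi_n$,
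$$\Gamma_{\chi_nm}(f,g)=\Gamma_{\chi_nm}(\eta_nf,g)+\Gamma_{\chi_nm}((1-\eta_n)f,\eta_ng)\ .$$
By (\ref{Gam}), the Hilbert-Schmidt norm of this form is at most $C/N$ times that of the operator $f\mapsto\eta_nf$ from $\cG$ to $\cH$.

We factor this operator through $g=\eta_{n+1}f$. The functions $\eta_{n+1}$, $\eta_{n+1}'$ and $\eta_{n+1}k/k(T)$ have uniformly bounded variation, so
$$\|g\|^2+k(T)^{-2}\|g'\|^2\le C\|f\|_\cG^2\ .$$
Consider $g\mapsto\eta_ng$ as an operator into $\cH$ from the space whose squared norm is the left hand side. Rescaling $t$ by $T$ and taking Fourier transforms, we find that its squared Hilbert-Schmidt norm is
$$C\iint\frac{|\xi|^{2\sigma}\,|\hat\eta(\xi-\xi')|^2}{|\xi'|^{2\sigma}(1+\xi'^2/N^2)}\,d\xi\,d\xi'\le C\int\frac{1+|\xi'|^{-2\sigma}}{1+\xi'^2/N^2}\,d\xi'\le CN\ .$$
So $\Gamma_{\chi_nm}$ has Hilbert-Schmidt norm at most $CN^{-1/2}\le C2^{-n/2}$, which is summable. \eop

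\section{Removing the lowest eigenvalues.}

{\bf Proof of Theorem 3.} Let $\sQ_j$ be the law of $\Lambda^\infty(p_j,X)$, and let
$$\sR_j(S)=\int_\R\PP(\Lambda^w(p_j,X)\in S)\,dw\ .$$
For a measure $\sQ$ on configurations bounded from below, define
$$\sI\sQ(S)=\int\sQ(d\Lambda)\int_{-\infty}^{\min\Lambda}1_S(\{\lambda\}\cup\Lambda)\,d\lambda\ .$$
We shall prove that
\begin{equation}
\sQ_j\sim\sR_{j+1}\qquad\mbox{and}\qquad\sR_j\sim\sI\sQ_{j+1}\ .
\label{two}
\end{equation}
For each $\lambda$, write $\sM^\pm$ for the measures of Proposition 2. We have $X_\pm(y)\in\cX$ for $\sM^\pm$-almost every $y$. As $\sM^+\sim\sM^-$, Lemma 2 applies almost everywhere for both measures.

By Lemma 3, the image of $\sM^-$ under the left hand side of (\ref{iso1}) is the restriction of $\sQ_j$ to $\{\min\Lambda>\lambda\}$. The image of $\sM^+$ under the right hand side is the restriction of $\sR_{j+1}$ to the same set. These restrictions are therefore equivalent. Letting $\lambda\to-\infty$, we get the first relation in (\ref{two}).

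For the second, let $S$ be a Borel set of configurations, and fix $\lambda$. By (S2), the set of $w$ with $\lambda<\lambda_1^w(q_+,X)$ is a half-line if $\lambda<\lambda_1^\infty(q_+,X)$, and is empty otherwise. So by Lemma 3 (i), the condition
\begin{equation}
\PP\bigl(\lambda<\lambda_1^\infty(q_+,X),\ \{\lambda\}\cup\Lambda^\infty(q_+,X)\in S\bigr)=0
\label{c1}
\end{equation}
says that the right hand side of (\ref{iso2}) lies outside $S$ for $\sM^+$-almost every $y$. By Lemma 3 (ii), the condition
\begin{equation}
\PP\bigl(\lambda<\lambda_1^\infty(q_-,X),\ \Lambda^{M(\lambda)}(q_-,X)\in S\bigr)=0
\label{c2}
\end{equation}
says the same of the left hand side for $\sM^-$-almost every $y$. Hence (\ref{c1}) and (\ref{c2}) are equivalent. Now (\ref{c1}) holds for almost every $\lambda$ exactly when $\sI\sQ_{j+1}(S)=0$. By Fubini's theorem and the change of variable $w=M(\lambda)$ for fixed $X$, (\ref{c2}) holds for almost every $\lambda$ exactly when $\sR_j(S)=0$. This proves (\ref{two}).

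It follows that $\sQ_j\sim\sI\sQ_{j+2}$. Since $\sI$ preserves equivalence, $\sQ_0\sim\sI^n\sQ_{2n}$, which is the assertion. \eop

{\bf Proof of Theorem 2.} Take $a>\sup D$, and put $D'=(-\infty,a)\setminus D$. Let $\Leb_n^E$ denote Lebesgue measure on the $n$-point subsets of $E$, and let $\sQ_j^a$ be the restriction of $\sQ_j$ to $\{\min\Lambda\ge a\}$. By Theorem 3, on the event that exactly $n$ eigenvalues lie below $a$, the law $\sQ_0$ is equivalent to the product $\Leb_n^{(-\infty,a)}\otimes\sQ_{2n}^a$. We sum over $n$ and separate the points in $D$ from those in $D'$. This shows that the law of $(\Lambda\cap D,\Lambda\setminus D)$ is equivalent to
\begin{equation}
\sum_{l\ge0}\Leb_l^D\otimes\nu_l\ ,\qquad\mbox{where}\quad\nu_l\sim\sum_{i\ge0}\Leb_i^{D'}\otimes\sQ^a_{2(l+i)}
\label{prod}
\end{equation}
and each $\nu_l$ is chosen finite. Consequently, given $\Lambda\setminus D$ and $N$, the conditional law of $\Lambda\cap D$ is equivalent to $\Leb_N^D$. Together with Proposition 1, which is proved independently in \S5, this gives (i).

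Suppose now that (\ref{test}) fails. Then $g=\kappa'$ belongs to $\cH$. Indeed, for large $t$ we have $|g|+t|g'|\le C\sqrt p/t\to0$, which settles the case $\sigma=0$. For $\sigma>0$, consider the pairs $u<t$ in (\ref{gag}). Those with $u\le t/2$ contribute at most $C\int g(t)^2t^{-2\sigma}dt$, and for the others we use the bound on $g'$. Thus
$$\|g\|^2\le C+C\int_1^\infty p(t)\,t^{-2-2\sigma}dt<\infty\ .$$
By the Cameron-Martin theorem all the $\sQ_j$ are equivalent, and hence so are all the $\nu_l$. Therefore (\ref{prod}) is equivalent to the product of the Poisson law on $D$ and $\nu_0$. This gives (ii), and shows that $\Lambda$ is not number rigid. \eop

\section{Rigidity when the integral diverges.}

In this section $0<h<1$. Let $B$ be $\sqrt2$ times a standard Brownian bridge on $[0,1]$, independent of $X$. Put $\omega=B-\min B\ge0$, and write $\E_\omega$ for the expectation over it.

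\begin{lemma}
Let $\Xi(\omega)=\int_\R|\int_0^1e^{i\xi\omega(u)}du|^2|\xi|^{1-2h}d\xi$. Then $\E_\omega e^{\delta\Xi}<\infty$ for some $\delta>0$.
\end{lemma}

{\bf Proof.} If $W$ is a Brownian motion with variance $2$, It\^o's formula gives
$$\xi\int_0^{1/2}e^{i\xi W}du=i\int_0^{1/2}e^{i\xi W}dW-\frac{e^{i\xi W(1/2)}-1}{\xi}\ .$$
The right hand side is sub-Gaussian uniformly in $|\xi|\ge1$. Each half of $B$, the second one reversed in time, has a bounded density with respect to the law of $W$ on $[0,1/2]$. Hence, for some $\delta'>0$,
$$\sup_\xi\E_\omega\exp\Bigl(\delta'(1+\xi^2)\Bigl|\int_0^1e^{i\xi\omega(u)}du\Bigr|^2\Bigr)<\infty\ .$$
Now apply Jensen's inequality to the finite measure $(1+\xi^2)^{-1}|\xi|^{1-2h}d\xi$. \eop

{\bf Proof of Proposition 1.} Let $Y_s=\tr e^{-sH}$. We shall find convex combinations of the $Y_s$, with $s$ arbitrarily small, which have arbitrarily small variance.

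Let $X_\varepsilon(t)=\int X(t+\varepsilon u)\varphi(u)du$, where $\varphi$ is a smooth probability density supported in $[0,1]$. Replacing $X$ by $X_\varepsilon$ changes the quadratic form of $H$ by at most
$$c\,\sup_t\frac{|X_\varepsilon(t)-X(t)|}{\sqrt{1+p(t)}}\int_0^\infty\{|u'|^2+(1+p)|u|^2\}dt\ ,$$
and the supremum tends to $0$ almost surely, by (\ref{log}). By \cite[proof of Proposition 1]{M}, the integral is bounded by a multiple of the form of $H+C$, with random constants. By the min-max principle, $Y_s$ is finite and is the almost sure limit of the corresponding traces for $X_\varepsilon$. Apply Fatou's lemma to $2\Var\,Y=\E(Y-Y')^2$, where $Y'$ is an independent copy of $Y$. We see that it suffices to bound the variances with $X_\varepsilon$ in place of $X$, uniformly in small $\varepsilon$. We do so without changing the notation.

Let $T$ be large, $s=1/p(T)$ and $\varepsilon\le\sqrt s$. By (P), $p(x)\ge p(T)(x/T)^{\alpha_0}$ for $x\ge T$, so
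\begin{equation}
\int_0^\infty e^{-sp(x)}dx\le CT\ .
\label{vol}
\end{equation}
In the Feynman-Kac formula we label each Brownian loop by its minimum $x$. This gives
$$Y_s=\frac1{\sqrt{4\pi s}}\int_0^\infty\E_\omega\bigl[\phi(x,\omega)e^{Z(x,\omega)}\bigr]dx\ ,$$
where
$$\phi(x,\omega)=\exp\Bigl(-s\int_0^1p(x+\sqrt s\,\omega(u))du\Bigr)\ ,\qquad Z(x,\omega)=-cs\int_0^1X_\varepsilon'(x+\sqrt s\,\omega(u))du\ .$$
The weight $\phi$ is nonincreasing in $x\ge0$ and is at most $e^{-sp(x)}$. We put $\phi=0$ for $x<0$. Splitting $e^Z=1+Z+(e^Z-1-Z)$, we write $Y_s=\mbox{const}+L_s+K_s$.

\medskip
{\em The linear term.} We have $L_s=-c\sqrt{s/4\pi}\int g_sX_\varepsilon'\,dt$, where
$$g_s(t)=\E_\omega\int_0^1\phi(t-\sqrt s\,\omega(u),\omega)\,du\ .$$
This function has integral at most $CT$ and total variation at most $2$. Hence
\begin{equation}
|\hat g_s(\xi)|\,|\xi|^{1-h}\le CT^h\,\Psi(T|\xi|)\ ,\qquad\Psi(x)=\min(x^{1-h},x^{-h})\ .
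\label{lin}
\end{equation}
We also recall that, for any finite signed measure $g$,
\begin{equation}
\Var\int X_\varepsilon'\,dg\le C\int|\hat g(\xi)|^2|\xi|^{1-2h}d\xi\ .
\label{spec}
\end{equation}

{\em The remainder.} Let $Z=Z(x,\omega)$ and $Z'=Z(x',\omega')$ have variances $v,v'$ and covariance $\rho$, for fixed loops. The covariance of $e^Z-1-Z$ and $e^{Z'}-1-Z'$ is
$$e^{(v+v')/2}(e^\rho-1-\rho)+\rho\,(e^{v/2}-1)(e^{v'/2}-1)\ ,$$
which is at most $|\rho|(v+v')e^{v+v'}$ in absolute value. By (\ref{spec}) and scaling, $v\le Cs^{1+h}\Xi(\omega)$.

Put $R=2+\max\omega+\max\omega'$. Away from the diagonal the covariance of $X'$ is $h(2h-1)|t-u|^{2h-2}$, so $|\rho|\le Cs^2|x-x'|^{2h-2}$ when $|x-x'|\ge2R\sqrt s$. Otherwise we use $|\rho|\le v+v'$. In both cases
$$|\rho|\le Cs^{1+h}R^2\bigl(1+\Xi(\omega)+\Xi(\omega')\bigr)\bigl(1+|x-x'|/\sqrt s\bigr)^{2h-2}\ .$$
For small $s$, Lemma 6 allows us to take the expectation over $\omega$ and $\omega'$. We obtain
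$$\Var\,K_s\le Cs^{1+2h}\int_0^\infty\!\!\int_0^\infty e^{-sp(x)-sp(x')}\bigl(1+|x-x'|/\sqrt s\bigr)^{2h-2}dx\,dx'\ .$$
By (\ref{vol}) and $e^{-sp}\le1$, the double integral is at most $CT\int_0^{T}(1+u/\sqrt s)^{2h-2}du$. Therefore
\begin{equation}
\Var\,K_s\le
\begin{cases}
CTs^{3/2+2h}\log(T/\sqrt s)&(h\le1/2)\ ,\\
CT^{2h}s^{2+h}&(h>1/2)\ .
\end{cases}
\label{rem}
\end{equation}

{\em Averaging over scales.} Let $T_n=2^n$, $s_n=1/p(T_n)$ and $a_n=p(T_n)T_n^{-2h}$. By (\ref{test}), $\sum a_n=\infty$. The sum still diverges over the set $\mathcal{N}$ of those $n$ with $a_n\ge n^{-2}$, that is, with $s_n\le n^2T_n^{-2h}$. Along $\mathcal{N}$ the right hand side of (\ref{rem}) tends to $0$. This is clear for $h>1/2$. For $1/4<h\le1/2$ it follows from $h(3+4h)>1$, and for $h\le1/4$ from the additional assumption on $p$.

Let $J$ be a finite set of large elements of $\mathcal{N}$, and let $\pi_n=a_n/\sum_{i\in J}a_i$ for $n\in J$. Both $\sup_{x>0}\sum_n\Psi(T_nx)$ and $\int_0^\infty\Psi(x)dx/x$ are finite. So (\ref{lin}), (\ref{spec}) and the Schwarz inequality give
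$$\Var\sum_{n\in J}\pi_nL_{s_n}\le C\int\Bigl(\sum_{n\in J}\pi_na_n^{-1/2}\Psi(T_n|\xi|)\Bigr)^2\frac{d\xi}{|\xi|}\le C\sum_{n\in J}\frac{\pi_n^2}{a_n}=\frac{C}{\sum_{n\in J}a_n}\ .$$
Also $\Var\sum_{n\in J}\pi_nK_{s_n}\le\max_{n\in J}\Var\,K_{s_n}$.

We now return to $X$ itself. Choose sets $J_l$ with $\min J_l\to\infty$ and $\sum_{n\in J_l}a_n\to\infty$, and put $F_l(x)=\sum_{n\in J_l}\pi_ne^{-s_nx}$. Then $F_l\to1$ uniformly on bounded sets, and $\Var\sum_iF_l(\lambda_i)\to0$. Along a subsequence we therefore have, almost surely,
$$\#(\Lambda\cap D)=\lim_l\Bigl\{\E\sum_iF_l(\lambda_i)-\sum_{\lambda_i\notin D}F_l(\lambda_i)\Bigr\}$$
for every bounded Borel set $D$. The right hand side is a function of $\Lambda\setminus D$. \eop

\section{Remarks and applications.}

\subsection{The Airy$_\beta$ point process.}

For $p(t)=t$ the function $4n\kappa'$ differs from $2n/\sqrt{1+t}$ by an element of $L^2(0,\infty)$. So Theorems 2 and 3 and the Cameron-Martin theorem give the following.

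\begin{cor}
Let $\beta>0$, and let $\Lambda$ be the spectrum of the stochastic Airy operator. Given the points of $\Lambda$ outside a bounded interval $D$, the $N$ points inside almost surely have a conditional law equivalent to $\Leb_N^D$. Moreover, for each $n\ge1$ the law of $\{\lambda_{n+1},\lambda_{n+2},\ldots\}$ is equivalent to the law of the Dirichlet spectrum of
$$-\frac{d^2}{dt^2}+t+\frac{2n}{\sqrt{1+t}}+\frac2{\sqrt\beta}W'(t)\ ,\quad t\ge0,$$
where $W$ is a standard Brownian motion.
\end{cor}

For $\beta=2$ the conditional laws are known explicitly from the determinantal structure \cite{Bu2}.

\subsection{The boundary condition.}

In case (ii) of Theorem 2, the Cameron-Martin theorem gives $\sR_1\sim\sR_0$, and so $\sQ_0\sim\sR_0$ by (\ref{two}). Suppose that $w$ is independent of $X$ and has a positive density on $\R$. Then the spectrum under the condition $u'(0)=wu(0)$ has a law equivalent to that of the Dirichlet spectrum. Thus even the entire spectrum does not reveal which of the two types of boundary condition was imposed.

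\subsection{What remains open.}

Under (P), the classification is complete for white noise. For $h>1/2$ and $p(t)=t^\alpha$, we have shown that $\Lambda$ is rigid for $\alpha\ge2h$ and is not rigid for $2/(1+2h)<\alpha<2h$. The range $\alpha\le2/(1+2h)$ is not covered, because the argument of \S3.2 no longer places $y^2$ in the Cameron-Martin space. For $h<1/2$ we have only the sufficient condition of Proposition 1, and we do not know whether it is necessary.

\end{document}
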